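# Restarts Are Optimal, Discounts and Windows Are Not: The Regret of Forgetting in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for linear and generalized linear bandits are usually adapted to a moving parameter by discount factors, a sliding window or periodic restarts. All three were once believed to attain the minimax dynamic regret $P^{1/3}T^{2/3}$, where $P$ is the path length of the parameter. The proofs shared an error, and the repaired bounds are of order $P^{1/4}T^{3/4}$. We determine the true rates and find that the three mechanisms are not equivalent. With discounts or a window, the regret is of order $P^{1/4}T^{3/4}$ at best, even with three fixed actions in the plane. With restarts, it is of order $P^{1/3}T^{2/3}$ for fixed or i.i.d. action sets, and $P^{1/4}T^{3/4}$ for arbitrary ones. The positive result rests on an analysis of optimism that remains valid after the confidence set has failed. It also shows that plain LinUCB adapts to an unknown level of misspecification when the action sets are i.i.d. Finally, under $\Gamma$ abrupt changes, the rate of all three mechanisms is $\Gamma^{1/3}T^{2/3}$.

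## 1 INTRODUCTION

Generalized linear bandits (GLB) model sequential decisions whose mean reward is a known function of a linear score (Filippi et al., 2010). When the parameter moves, the common remedy is to keep the stationary optimistic algorithm and make it forget. For linear rewards this was done with a sliding window (Cheung et al., 2019), discount factors (Russac et al., 2019) and restarts (Zhao et al., 2020). Russac et al. (2021) extended the first two to self-concordant GLB without a projection step. Two questions about these policies have remained open.

The first is **(1)** whether they are optimal under *drift*. The three linear policies were each announced with the minimax rate $P^{1/3}T^{2/3}$. A matrix inequality common to the three proofs turned out to be false (Touati and Vincent, 2020; Zhao and Zhang, 2021; Faury et al., 2021). Later analyses give $P^{1/4}T^{3/4}$ (Wang et al., 2023, 2026; Lee and Oh, 2026), and it was not known whether the loss comes from the proofs or from the policies.

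The second is **(2)** whether they are optimal under *abrupt changes*. Russac et al. (2021) prove a bound of order $\Gamma^{1/3}T^{2/3}$, suspect that forgetting cannot do better, and leave the lower bound open.

This paper answers both questions. The answer to **(2)** is the expected one, and its proof is short. The answer to **(1)** depends on how the policy forgets. A discounted or windowed policy can be held in a false belief by a very small oscillation of the parameter, because its own choices keep producing data that confirm the belief. A restarted policy cannot be held in this way unless the environment also varies the law of the action sets.

## 2 BACKGROUND

### 2.1 Setting and Assumptions

At round $t\le T$ the learner receives a compact set $\mathcal A_t\subset\mathbb R^d$, with $d\ge2$, plays $a_t\in\mathcal A_t$ and observes
$$r_t=\mu(a_t^\top\theta_t^\star)+\eta_t .$$
The sequence $(\theta_t^\star)$ is fixed in advance. Its path length $\sum_t\|\theta^\star_{t+1}-\theta^\star_t\|$ is at most $P$, and it changes at most $\Gamma$ times. The expected dynamic regret is
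$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal A_t}\mu(a^\top\theta_t^\star)-\mu(a_t^\top\theta_t^\star)\Big].$$

**Assumption 1** (Bounded actions and parameters). All actions satisfy $\|a\|\le1$, and $\theta_t^\star\in\Theta=\{\theta:\|\theta\|\le S\}$, where $S\ge1$.

**Assumption 2** (Link). The function $\mu$ is non-decreasing, continuously differentiable and $k_\mu$-Lipschitz, and $\dot\mu\ge c_\mu>0$ on $[-S,S]$.

**Assumption 3** (Noise). Given the past, $\mathcal A_t$ and $a_t$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\le1$.

The action sets are called *i.i.d.* if they have a common law and each is independent of the past. The law is unknown. A fixed action set is a special case.

### 2.2 Forgetting in Non-Stationary Environments

No policy can improve on $P^{1/3}T^{2/3}$ (Besbes et al., 2014). For linear rewards the lower bound is $d^{2/3}P^{1/3}T^{2/3}$ (Cheung et al., 2019). The best published bounds for optimistic forgetting are $\widetilde O(d^{3/4}P^{1/4}T^{3/4})$ for linear rewards and $\widetilde O(c_\mu^{-1/2}d^{3/4}P^{1/4}T^{3/4})$ for self-concordant GLB (Wang et al., 2023, 2026; Lee and Oh, 2026). The counterexample of Zhao and Zhang (2021) refutes the faulty inequality but does not give a lower bound on the regret.

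More elaborate algorithms reach the optimal exponents. Wei and Luo (2021) combine randomly scheduled learners with stationarity tests. They obtain $\widetilde O(c_\mu^{-1}dP^{1/3}T^{2/3})$ on a fixed action set, without knowing $P$. Hu et al. (2026) handle linear rewards and arbitrary action sets by viewing the drift within a block as misspecification and calling a misspecification-adaptive algorithm. Such algorithms were designed by Foster et al. (2020) and Takemura et al. (2021), after Lattimore et al. (2020) observed that plain LinUCB can fail under misspecification when the action sets change.

For abrupt changes, Mendelson and Tadmor (2025) prove a $T^{2/3}$ lower bound for the $K$-armed sliding-window UCB of Garivier and Moulines (2011), using one breakpoint.

### 2.3 Contributions

Table 1 summarizes the results. Each of its six drift entries was previously known only to lie between $P^{1/3}T^{2/3}$ and $P^{1/4}T^{3/4}$, even for linear rewards.

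| Forgetting | Drift, fixed or i.i.d. sets | Drift, arbitrary sets | Abrupt changes |
|---|---|---|---|
| Restart | $P^{1/3}T^{2/3}$ (minimax) | $P^{1/4}T^{3/4}$ | $\Gamma^{1/3}T^{2/3}$ |
| Discount | $P^{1/4}T^{3/4}$ | $P^{1/4}T^{3/4}$ | $\Gamma^{1/3}T^{2/3}$ |
| Window | $P^{1/4}T^{3/4}$ | $P^{1/4}T^{3/4}$ | $\Gamma^{1/3}T^{2/3}$ |

*Table 1: Worst-case regret of the policies of Section 3.1 under their best tuning. Every entry is both an upper and a lower bound, up to logarithms and factors depending on $d$, $S$ and $\mu$.*

For self-concordant GLB with fixed or i.i.d. action sets, restarts give $\widetilde O(c_\mu^{-1/2}d^{5/6}P^{1/3}T^{2/3})$. This improves on the published forgetting bounds in $P$ and $T$. For known $P$, it also improves on the bound of Wei and Luo (2021) in $c_\mu$ and $d$.

## 3 ALGORITHMS AND RESULTS

### 3.1 Algorithms

A *forgetting policy* has a memory $\tau\ge2$, a regularization $\lambda\ge1$ and a bonus level $\beta>0$. At round $t$ it gives round $s<t$ a weight $w_{s,t}$ of one of three kinds:

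- **Discount:** $w_{s,t}=\gamma^{t-1-s}$, with $\gamma=1-1/\tau$.
- **Window:** $w_{s,t}=\mathbb 1\{s\ge t-\tau\}$.
- **Restart:** $w_{s,t}=\mathbb 1\{\lceil s/\tau\rceil=\lceil t/\tau\rceil\}$.

In the last two cases $\tau$ is an integer. In all cases $\sum_sw_{s,t}\le\tau$. Let $b$ be a primitive of $\mu$ and let $\Theta'$ be either $\Theta$ or $\mathbb R^d$. The policy solves the convex program
$$\hat\theta_t=\arg\min_{\theta\in\Theta'}\ \sum_{s<t}w_{s,t}\big(b(a_s^\top\theta)-r_sa_s^\top\theta\big)+\frac{c_\mu\lambda}2\|\theta\|^2 .$$
With $V_t=\lambda \mathbf I+\sum_{s<t}w_{s,t}a_sa_s^\top$ and $\|x\|_t=\|x\|_{V_t^{-1}}$, it then plays a maximizer over $\mathcal A_t$ of the index
$$I_t(a)=\mu(a^\top\hat\theta_t)+\beta\|a\|_t .$$
Ties are broken by a fixed measurable rule.

The policy is *constrained* if $\Theta'=\Theta$, and *linear* if $\mu$ is the identity. The two algorithms of Russac et al. (2021) have this form with $\Theta'=\mathbb R^d$; their regularization parameter is our $c_\mu\lambda$. The linear policies have the form of SW-UCB (Cheung et al., 2019), RestartUCB (Zhao et al., 2020) and WeightUCB (Wang et al., 2023). We keep $\beta$ constant in time.

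### 3.2 Regret Upper Bounds

Let $T\ge3$ and define
$$\Lambda=\sqrt{2d\log(1+T)},\qquad\rho=\sigma\sqrt{(d+4)\log(1+T)},\qquad\beta_0=\frac{2k_\mu}{c_\mu}\big(\rho+c_\mu\sqrt\lambda S+2k_\mu S\big).$$
Thus $\beta_0$ is about twice the usual stationary confidence radius. It does not depend on the drift.

**Theorem 1** (Restarts are optimal). *Let the action sets be i.i.d. and consider a restarted policy with $\tau\le T$.*

*(a) If the policy is constrained or linear and $\beta\ge\beta_0$, then*
$$R_T\le\frac{4\beta\Lambda T}{\sqrt\tau}+\frac{11k_\mu^2}{c_\mu}\Lambda(1+\log T)\,P\tau+2k_\mu S .$$

*(b) Suppose that the rewards follow a canonical exponential family on $[0,1]$ with $|\ddot\mu|\le\dot\mu$. There is a constant $C_S$, depending only on $S$, such that the constrained policy with $c_\mu\lambda=d\log T$ and $\beta=C_S\sqrt\lambda$ satisfies*
$$R_T=\widetilde O\Big(c_\mu^{-1/2}\big(dT/\sqrt\tau+\sqrt d\,P\tau\big)\Big).$$

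*In particular, for $P\le T$ and $\tau$ of order $\min\{T,(\sqrt d\,T/P)^{2/3}\}$, the linear policy with $\lambda=1$ and $\beta=\beta_0$ has*
$$R_T=\widetilde O\big(d^{5/6}P^{1/3}T^{2/3}+d\sqrt T\big).$$
*The policy in (b) satisfies the same bound multiplied by $c_\mu^{-1/2}$.*

The same proof applies to misspecified rewards.

**Corollary 1** (LinUCB adapts to misspecification). *Let the action sets be i.i.d. Suppose that the mean reward of each action $a$, in each round, is within $\epsilon$ of $a^\top\theta^\circ$ for some fixed $\theta^\circ\in\Theta$. The linear policy with $\lambda=1$, $\beta=\beta_0$ and no forgetting has regret $\widetilde O(d\sqrt T+\epsilon\sqrt d\,T)$, without knowing $\epsilon$.*

The next bound holds for all three mechanisms.

**Proposition 1.** *For arbitrary action sets, a constrained or linear forgetting policy with $\beta\ge\beta_0$ and $\tau\le T$ satisfies*
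$$R_T\le C\Big(\frac{\beta\Lambda T}{\sqrt\tau}+\log T\cdot\min\Big\{\frac{P\tau^{3/2}}{\beta},\,\Gamma\tau\Big\}+1\Big),$$
*where $C$ depends only on $c_\mu$, $k_\mu$ and $S$.*

Optimizing $\tau$ gives $\widetilde O(d^{5/8}P^{1/4}T^{3/4}+d\sqrt T)$ and $\widetilde O(d^{2/3}\Gamma^{1/3}T^{2/3}+d\sqrt T)$.

### 3.3 Regret Lower Bounds

Outside the case covered by Theorem 1, Proposition 1 has the right dependence on $\tau$, $\beta$, $P$, $\Gamma$ and $T$.

**Theorem 2.** *There are $c>0$ and $T_0$, depending only on $c_\mu$ and $k_\mu$, with the following property. Let $T\ge T_0$ and $P,\Gamma\ge1$. Consider any forgetting policy and any noise such that*
$$\beta\ge c_\mu\sqrt\lambda/4\qquad\text{and}\qquad\sigma\sqrt{\log T}\le c\sqrt\lambda .\tag{1}$$
*For a constrained or linear policy, the second condition may be replaced by $\sigma\sqrt{\log T}\le c\beta$.*

*(a) For discounts and for windows, there are a **fixed** set of at most three actions and a parameter sequence of path length at most $P$ such that*
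$$R_T\ge c\min\Big\{T,\ \frac{\beta T}{\sqrt\tau}+\frac{P\tau^{3/2}}\beta\Big\}.$$

*(b) For all three mechanisms, the same bound holds for a deterministic sequence of sets of at most two actions.*

*(c) For all three mechanisms, there are a fixed set of two actions and a parameter sequence with at most $\Gamma$ changes such that $R_T\ge c\min\{T,\ \beta T/\sqrt\tau+\Gamma\tau\}$.*

Condition (1) holds for logistic rewards with the tuning of Russac et al. (2021) once $d$ exceeds a constant. In the worst case over the noise, it can be dropped.

**Corollary 2.** *Let $T\ge T_0$ and $1\le P,\Gamma\le T$. For every $\tau\ge2$, $\lambda\ge1$ and $\beta>0$, the worst-case regret under Assumptions 1–3 is $\Omega(P^{1/4}T^{3/4})$ in cases (a) and (b), and $\Omega(\Gamma^{1/3}T^{2/3})$ in case (c).*

**Remark 1.** The memory originally recommended for windows and discounts is $\tau\asymp(dT/P)^{2/3}$, with $\beta\asymp\sqrt{d\log T}$. For fixed $d$ and $P$ and a small constant noise level, Theorem 2 then gives $R_T=\Omega(T/\sqrt{\log T})$. The announced guarantees therefore fail by almost the largest possible margin.

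The construction for (b) uses only that the bonus vanishes at $a=0$ and is at most $\beta\|a\|_t$. So this conclusion also covers D-LinUCB (Russac et al., 2019), whose bonus uses a smaller norm.

## 4 KEY ARGUMENTS

### 4.1 Optimism After the Confidence Set Has Failed

If the parameter moves by $\epsilon$ within a block, the estimation error after $t$ rounds is of order $\beta+\epsilon\sqrt t$ in the $V_t$-norm. Optimism is lost after about $\beta^2/\epsilon^2$ rounds. From then on the optimal action may be badly underestimated.

We therefore compare the policy with the optimal action only while optimism holds. Afterwards we compare it with *its own earlier decision rules*. These were good on average, and their values are well estimated because they generated the data.

**Lemma 1.** *Let the action sets be i.i.d., and let $f$ be a fixed function on actions with $\sup f-\inf f\le G$. Let $I_t$ and $\omega_t\ge0$ be functions determined by the rounds before $t$, with $\omega_{t+1}\le\omega_t$, and let $a_t$ maximize $I_t$ over $\mathcal A_t$. Suppose that $\mathbb E\sum_{s\le t}\omega_s(a_s)\le\Lambda\sqrt t$ for all $t\le n$. Suppose also that, on an event $\mathcal E$ and for a constant $\zeta\ge0$,*
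$$|I_t(a)-f(a)-\beta\omega_t(a)|\le\big(\beta/2+\zeta\sqrt{t-1}\big)\,\omega_t(a)\qquad\text{for all }a\text{ and all }t\le n.\tag{2}$$
*Then*
$$\mathbb E\sum_{t\le n}\Big[\max_{\mathcal A_t}f-f(a_t)\Big]\le2\beta\Lambda\sqrt n+9\zeta\Lambda n(1+\log n)+Gn\,\mathbb P(\mathcal E^c).$$

*Proof.* Let $\pi_t(A)$ be the action that the policy would choose from a set $A$ at round $t$. Let $\mathbb E_A$ denote integration over an independent action set, and put
$$g_t=\mathbb E_A\big[\max_Af-f(\pi_t(A))\big],\qquad W_t=\mathbb E_A\,\omega_t(\pi_t(A)).$$
Write $\bar g_t$ and $\bar W_t$ for the averages over rounds $1,\dots,t$. The quantity to bound is $n\,\mathbb E\bar g_n$, and by assumption $\mathbb E\bar W_t\le\Lambda/\sqrt t$.

Let $t_0\ge1$ be the largest $t\le n$ with $\zeta\sqrt{t-1}\le\beta/2$, and work on $\mathcal E$. For $t\le t_0$, (2) gives $f\le I_t\le f+2\beta\omega_t$. Hence $\bar g_{t_0}\le2\beta\bar W_{t_0}$.

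For $t>t_0$, (2) gives
$$f-\zeta\sqrt t\,\omega_t\le I_t\le f+4\zeta\sqrt t\,\omega_t .$$
For every $s<t$ and every $A$, we have $I_t(\pi_t(A))\ge I_t(\pi_s(A))$ and $\omega_t\le\omega_s$. Integrating over $A$ yields
$$g_t\le g_s+\zeta\sqrt t\,(4W_t+W_s).$$
Averaging over $s<t$ gives
$$\bar g_t-\bar g_{t-1}=\frac{g_t-\bar g_{t-1}}t\le\zeta\,\frac{4W_t+\bar W_{t-1}}{\sqrt t}.$$
Consequently, on $\mathcal E$,
$$\bar g_n\le2\beta\bar W_{t_0}+\zeta\sum_{t=2}^n\frac{4W_t+\bar W_{t-1}}{\sqrt t}.$$

The right-hand side is non-negative everywhere, so it suffices to bound its expectation. The first term contributes at most $2\beta\Lambda/\sqrt{t_0}$. This equals $2\beta\Lambda/\sqrt n$ if $t_0=n$. Otherwise $\zeta\sqrt{t_0}>\beta/2$, and it is at most $4\zeta\Lambda$. Summation by parts gives
$$\sum_{t\le n}\frac{\mathbb EW_t}{\sqrt t}\le\Lambda\sum_{t\le n}\frac{\sqrt t-\sqrt{t-1}}{\sqrt t}\le\Lambda(1+\log n).$$
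Likewise $\sum_{t=2}^n\mathbb E\bar W_{t-1}/\sqrt t\le\Lambda(1+\log n)$. Finally $\bar g_n\le G$ outside $\mathcal E$. ∎

### 4.2 A Self-Sustaining False Belief

We outline Theorem 2(a) for linear rewards; the proof is in Appendix C. The actions are a target $a_0=e_1$ and two decoys $a_\pm=-\alpha e_1\pm e_2/2$, with $\alpha$ small. Since $a_0=-(a_++a_-)/(2\alpha)$, a policy that has played both decoys often is confident about the target without playing it.

Initially the parameter is $\theta^\circ=-\xi e_1$, for a small constant $\xi$. The target is bad, and both decoys have mean $\delta=\alpha\xi$.

The first coordinate then jumps to $+\xi$, which makes the target by far the best action. At the same time the second coordinate starts to oscillate, so that the decoys take turns at having means $\delta$ and $-3\delta$. If the policy nearly always plays the better decoy, it nearly always observes mean $\delta$. Its data then remain consistent with $\theta^\circ$, and it never tries the target.

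To exclude the target, $\delta$ only needs to be of order $\beta/\sqrt\tau$, and each turn lasts about $\tau$ rounds. A path length $P$ therefore sustains the trap for about $P\tau^{3/2}/\beta$ rounds.

The difficulty is that the parameter sequence is fixed in advance and the rewards are noisy, while the policy must stay in phase over many turns.

- With discounts, the bonus of an idle decoy grows and brings the policy back to it. We show that the ratio of bias to bonus stays bounded.
- With a window, we insert a short dip in the reward of the active decoy. The exit of this dip from the window, one turn later, triggers the switch back to that decoy at the right time.

## 5 DISCUSSION

**Why Restarts Differ.** In Lemma 1 the average performance deteriorates by about $\zeta\Lambda$ each time the sample size doubles. A restarted policy sees only $\log\tau$ doublings before it is optimistic again. A discounted or windowed policy never returns to an empty sample, so it can pass a false belief from one stretch of data to the next indefinitely.

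**Tightness of the Bounds.** The exponents of $P$, $\Gamma$ and $T$ in Table 1 are exact. The dependence on $d$ is not settled: Theorem 1 is a factor $d^{1/6}$ above the minimax lower bound. We have not tried to make the constants in Theorem 2 practical.

**Scope.** The hard instances depend on the tuning of the policy. For nonlinear links, our upper bounds concern the constrained estimator, while the lower bounds cover both estimators. The fixed-set construction for discounts uses the exact form of the bonus. It does not cover Thompson sampling or D-LinUCB on a fixed action set.

**Knowledge of $P$.** The choice of $\tau$ in Theorem 1 uses the total budget $P$, as is usual for forgetting policies. The policy needs no information on how the budget is spread over the blocks.

---

# Supplementary Material

Appendix A collects standard tools. Appendix B proves the upper bounds and Appendix C the lower bounds.

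## A USEFUL RESULTS

Define the score
$$Z_t(\theta)=\sum_{s<t}w_{s,t}\big(r_s-\mu(a_s^\top\theta)\big)a_s-c_\mu\lambda\theta .$$

**Lemma 2.** *Let $\theta\in\Theta$. If the policy is constrained or linear, then for all $a$,*
$$\big|I_t(a)-\mu(a^\top\theta)-\beta\|a\|_t\big|\le\frac{k_\mu}{c_\mu}\|Z_t(\theta)\|_t\,\|a\|_t .$$
*The same holds for every forgetting policy if $\|\theta\|\le1/2$ and $\|Z_t(\theta)\|_t<\frac{c_\mu}2\lambda_{\min}(V_t)^{1/2}$.*

*Proof.* Put $x=\hat\theta_t-\theta$. We have $Z_t(\theta)-Z_t(\hat\theta_t)=\mathbf Gx$, where
$$\mathbf G=c_\mu\lambda \mathbf I+\sum_{s<t}w_{s,t}\Big(\int_0^1\dot\mu\big(a_s^\top(\theta+vx)\big)dv\Big)a_sa_s^\top .$$
First-order optimality gives $Z_t(\hat\theta_t)^\top x\ge0$, so
$$\|x\|_{\mathbf G}\le\|Z_t(\theta)\|_{\mathbf G^{-1}}.\tag{3}$$
For a constrained or linear policy, $\mathbf G\succeq c_\mu V_t$. Hence $\|x\|_{V_t}\le\|Z_t(\theta)\|_t/c_\mu$, and the claim follows by Cauchy–Schwarz.

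Under the last hypothesis, this bound puts the constrained minimizer at distance less than $1/2$ from $\theta$. It is then interior to $\Theta$, and so equals the unconstrained minimizer. ∎

**Noise.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable features $x_s$, conditionally $\sigma$-sub-Gaussian noise $\eta_s$ and $V=\lambda \mathbf I+\sum x_sx_s^\top$, with probability at least $1-p$,
$$\Big\|\sum\eta_sx_s\Big\|^2_{V^{-1}}\le\sigma^2\big(2\log(1/p)+\log\det(V/\lambda)\big).$$
For each $t$, apply it to the features $\sqrt{w_{s,t}}\,a_s$ and the noises $\sqrt{w_{s,t}}\,\eta_s$, with $p=T^{-2}$. With probability at least $1-1/T$,
$$\Big\|\sum_{s<t}w_{s,t}\eta_sa_s\Big\|_t\le\rho\qquad\text{for all }t\le T.\tag{4}$$

**Bias.** For all real numbers $y_s$, Cauchy–Schwarz gives
$$\Big\|\sum_{s<t}w_{s,t}y_sa_s\Big\|_t^2\le\sum_{s<t}w_{s,t}y_s^2 .\tag{5}$$

**Elliptical potential.** With unit weights and $\lambda\ge1$, Lemma 11 of Abbasi-Yadkori et al. (2011) gives $\sum_{s\le t}\|a_s\|_s^2\le\Lambda^2$ for $t\le T$. Hence
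$$\sum_{s\le t}\|a_s\|_s\le\Lambda\sqrt t.\tag{6}$$

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Theorem 1 and Corollary 1

Fix a block and number its rounds $1,\dots,n$, with $n\le\tau$. Let $\theta^\circ$ be its first parameter and $\epsilon$ its path length, and put $f(a)=\mu(a^\top\theta^\circ)$. The regret of the block exceeds its regret with respect to $f$ by at most $2k_\mu\epsilon n$. Let $y_s=\mu(a_s^\top\theta_s^\star)-f(a_s)$, so that $|y_s|\le k_\mu\epsilon$.

*(a)* By (4) and (5),
$$\|Z_t(\theta^\circ)\|_t\le\rho+c_\mu\sqrt\lambda S+k_\mu\epsilon\sqrt{t-1}.$$
Lemma 2 then gives (2) with $\omega_t=\|\cdot\|_t$ and $\zeta=k_\mu^2\epsilon/c_\mu$. Apply Lemma 1 with (6) and $G=2k_\mu S$. There are at most $2T/\tau$ blocks, and their path lengths sum to at most $P$. Summing over the blocks proves (a).

Corollary 1 is the case of a single block with $|y_s|\le\epsilon$.

*(b)* Here the conditional variance of $r_s$ is $\dot\mu(a_s^\top\theta_s^\star)$, and we may take $k_\mu\le1/4$. If $\epsilon>1$, the regret of the block is at most $n\le\epsilon\tau$. So assume $\epsilon\le1$.

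Put $\lambda'=c_\mu\lambda=d\log T$, $\ m_s=\dot\mu(a_s^\top\theta^\circ)$ and $\mathbf H=\lambda'\mathbf I+\sum_{s<t}m_sa_sa_s^\top$. Self-concordance says that $\log\dot\mu$ is 1-Lipschitz. This has three consequences:

- $\mathbf G\succeq\mathbf H/(1+2S)$, because $\int_0^1e^{-vz}dv\ge1/(1+z)$ for $z\ge0$.
- $|y_s|\le e\,\epsilon\,m_s$.
- The matrix $\mathbf H'$, defined like $\mathbf H$ but with the true variances, satisfies $\mathbf H'\preceq e\mathbf H$.

Theorem 1 of Faury et al. (2020) applies to martingale differences bounded by 1. It states that with probability at least $1-p$, for all $t$,
$$\Big\|\sum_{s<t}\eta_sa_s\Big\|_{\mathbf H'^{-1}}\le\frac{\sqrt{\lambda'}}2+\frac2{\sqrt{\lambda'}}\log\frac{2^d\det(\mathbf H'/\lambda')^{1/2}}p .$$
For $p=T^{-2}$ the right-hand side is $O(\sqrt{\lambda'})$. As in (5),
$$\Big\|\sum_{s<t} y_sa_s\Big\|^2_{\mathbf H^{-1}}\le\sum_{s<t} y_s^2/m_s\le e^2\epsilon^2(t-1).$$
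Using (3) and $\mathbf G\succeq c_\mu V_t$, we obtain
$$\|\hat\theta_t-\theta^\circ\|_{V_t}\le\sqrt{\frac{1+2S}{c_\mu}}\Big(O(S\sqrt{\lambda'})+e\,\epsilon\sqrt{t-1}\Big).$$
Thus (2) holds with $\beta=C_S\sqrt\lambda$ and $\zeta=\epsilon\sqrt{(1+2S)/c_\mu}$. Apply Lemma 1 and sum over the blocks. ∎

### B.2 Proof of Proposition 1

Let $D=\lceil\tau\log T\rceil$ and $\epsilon_*=c_\mu\beta/(2k_\mu^2\sqrt\tau)$. Call round $t$ *calm* if the path length over $[t-D,t]$ is at most $\epsilon_*$. At most $D\min\{P/\epsilon_*,\Gamma\}$ rounds are not calm, and each costs at most $2k_\mu S$.

The rounds before $t-D$ have total weight at most 1. So in a calm round, (4) and (5) give
$$\|Z_t(\theta_t^\star)\|_t\le\rho+c_\mu\sqrt\lambda S+2k_\mu S+k_\mu\epsilon_*\sqrt\tau\le c_\mu\beta/k_\mu .$$
By Lemma 2 the index is optimistic, and the round costs at most $2\beta\|a_t\|_t$.

Split time into consecutive blocks of $\lceil\tau\rceil$ rounds. Any two rounds $s<t$ of the same block have $w_{s,t}\ge1/4$. Applying (6) in each block gives $\sum_t\|a_t\|_t=O(\Lambda T/\sqrt\tau)$. The failure of (4) costs at most $2k_\mu S$. ∎

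## C PROOFS OF THE LOWER BOUNDS

We subtract a constant from the rewards so that $\mu(0)=0$. All actions and parameters below lie in the plane spanned by $e_1$ and $e_2$. The estimator then lies in this plane too, so we take $d=2$. Since regret is non-negative, we may work on the event (4).

Put $u=\beta/\sqrt\tau$ and $\epsilon_0=10^{-3}$. The other constants are chosen in the following order, each depending on $c_\mu$, $k_\mu$ and the earlier ones:

1. $\xi\le1/4$, $\ \epsilon_1\le c_\mu/2$ and the constant in the noise condition (1), all small;
2. $\epsilon_2$ small;
3. $K$ large;
4. $u_0$ small;
5. $T_0$ large.

The letter $C$ and the $O(\cdot)$ notation denote constants that do not depend on $K$, $u_0$ or $T_0$. We often use $1\le\sqrt\lambda\le4\beta/c_\mu$.

### C.1 The Cost of a Short Memory

Take the action set $\{e_1,0\}$ and the constant parameter $\theta^\star=-ze_1$, where
$$z=\min\Big\{\xi,\ \frac{\min(u,c_\mu/4)}{4k_\mu}\Big\}.$$
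Then $\|Z_t(\theta^\star)\|_t\le\rho+c_\mu\xi\sqrt\lambda$. By (1), this is small enough for Lemma 2 to apply and give
$$I_t(e_1)\ge-k_\mu z+\frac{\beta}{2\sqrt{\tau+\lambda}}>0=I_t(0).$$
The policy always plays $e_1$, so $R_T=\Omega(T\min\{1,u\})$.

This gives the term $\beta T/\sqrt\tau$ in all parts of Theorem 2, and it proves the theorem when $u>u_0$. **From now on, $u\le u_0$.** In particular $\tau=\beta^2/u^2$ is as large as we wish, and $0.36\le\gamma^{\lceil\tau\rceil}\le0.37$.

### C.2 Abrupt Changes

Take the action set $\{e_1,-e_1\}$. The two bonuses are equal, so by convexity the policy plays $e_1$ whenever $e_1^\top Z_t(0)>0$.

Let $n=\min\{\lceil\tau\rceil,T\}$ and $m=\lfloor c_\mu n/(10k_\mu)\rfloor$. In each block of $n$ rounds, the parameter is $\xi e_1$, except in the last $m$ rounds, where it is $-\xi e_1$. Whichever action is played, $(e_1^\top a_s)\,\mu(a_s^\top\theta^\star_s)$ has the sign of the parameter and has modulus in $[c_\mu\xi,k_\mu\xi]$.

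Consider one of the last $m$ rounds of a block. The past rounds with a positive parameter have total weight at least $0.36\cdot0.9\,n$. Those with a negative parameter have total weight at most $2m$. So the noiseless part of $e_1^\top Z_t(0)$ is at least $0.1c_\mu\xi n$.

With probability at least $1/2$, the noise part has modulus at most $\sigma\sqrt{2n\log(4T)}$ for all $t$. This is less than $0.1c_\mu\xi n$, because $\sigma\sqrt{\log T}\le\min\{Cu_0\sqrt\tau,\sqrt{\log T}\}$. The policy therefore errs in all $m$ rounds.

Use $\min\{\lceil\Gamma/2\rceil,\lfloor T/n\rfloor\}$ blocks and then freeze the parameter. This gives $R_T=\Omega(\min\{T,\Gamma\tau\})$ and proves (c).

A single block has path length $2\xi\le P$, so this also proves (a) and (b) when $\tau>T/10$. **From now on, $\tau\le T/10$.**

### C.3 The Target and the Decoys

Set
$$\delta=Ku,\qquad\alpha=\delta/\xi\le1/2,\qquad a_0=e_1,\qquad a_\pm=-\alpha e_1\pm e_2/2,\qquad\theta^\circ=-\xi e_1 .$$
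The *deviation* of decoy $i\in\{+,-\}$ at round $t$ is $\mu(a_i^\top\theta_t^\star)-\mu(\delta)$. Both deviations vanish under $\theta^\circ$.

For $v=O(\delta)$, let $\theta^-(i,v)$ and $\theta^+(i,v)$ be the vectors with first coordinate $-\xi$ and $+\xi$, respectively, that give decoy $i$ deviation $v$. Their second coordinates are $O(\delta)$, so they lie in $\Theta$. We use two facts about them:

- Under $\theta^+(i,0)$ the other decoy has deviation $-\Delta$, where $\Delta=\mu(\delta)-\mu(-3\delta)\in[4c_\mu\delta,4k_\mu\delta]$.
- Under any $\theta^+(i,v)$, playing a decoy or $0$ instead of $a_0$ costs at least $c_\mu\xi/2$.

At a given round, let $N_0,N_+,N_-$ be the total weights of the past plays of $a_0,a_+,a_-$. Let $\bar v_i$ be the weighted mean deviation of the past plays of $a_i$, with $\bar v_i=0$ if $N_i=0$. Define
$$M=1+\Big(\frac{4\beta}{c_\mu\xi}\Big)^2,\qquad\kappa=\frac{M+2\lambda}{\alpha^2},\qquad\text{so that}\qquad 1\le M\le\kappa\le\frac{C\tau}{K^2}.$$

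Call a round *regular* if the following hold:

- **(R1)** $N_0\le M$, and $a_0$ has been played only while the first coordinate of the parameter was $-\xi$.
- **(R2)** $|\bar v_\pm|\le\epsilon_1\delta$.
- **(R3)** Either $\bar v_+=\bar v_-=0$, or $N_++N_-\ge M$.

**Lemma 3.** *In a regular round, for $i\in\{+,-\}$:*

*(i) $\ \big|I_t(a_i)-\mu(\delta)-\bar v_i-\beta\|a_i\|_t\big|\le\epsilon_0\beta\|a_i\|_t$. In particular $I_t(a_i)>0$.*

*(ii) $\ 1/(N_i+\kappa)\le\|a_i\|_t^2\le1/N_i$.*

*(iii) $\ I_t(a_0)<0$ if $N_0>M-1$ or if $\min\{N_+,N_-\}\ge\kappa$.*

*Proof.* (i) Let $\theta'$ satisfy $\mu(a_i^\top\theta')=\mu(\delta)+\bar v_i$ for both decoys. By (R2), $|a_i^\top\theta'-\delta|\le\epsilon_1\delta/c_\mu$. Therefore
$$|e_1^\top\theta'+\xi|\le\epsilon_1\xi/c_\mu\le\xi/2\qquad\text{and}\qquad\|\theta'\|\le2\xi\le1/2 .$$
The mean rewards of the decoys cancel in the score, so by (R1),
$$Z_t(\theta')=\sum_{s<t}w_{s,t}\eta_sa_s+N_0\big(\mu(-\xi)-\mu(e_1^\top\theta')\big)e_1-c_\mu\lambda\theta' .$$
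It follows that
$$\|Z_t(\theta')\|_t\le\rho+\frac{k_\mu\epsilon_1\xi}{c_\mu}\sqrt{N_0}+2c_\mu\xi\sqrt\lambda.\tag{7}$$
Since $\xi\sqrt M\le8\beta/c_\mu$, the choice of constants makes this at most $\epsilon_0c_\mu\beta/k_\mu$.

For a policy that is neither constrained nor linear, we must also check the last hypothesis of Lemma 2. If $\bar v_\pm=0$, the middle term of (7) can be dropped, and $\lambda_{\min}(V_t)\ge\lambda$ suffices. Otherwise (R3) provides a decoy with $N_i\ge N_0/2$. The inequality $(e_1^\top x)^2+\frac12(a_i^\top x)^2\ge\|x\|^2/16$ then gives $\lambda_{\min}(V_t)\ge\lambda+N_0/16$, which again suffices. So Lemma 2 applies at $\theta'$ and proves (i).(ii) The upper bound follows from $V_t\succeq N_ia_ia_i^\top$. For the lower bound, take $x=-e_1/(2\alpha)+ie_2$. It satisfies $a_i^\top x=1$, $a_{-i}^\top x=0$ and $\|x\|_{V_t}^2\le N_i+\kappa$. Now apply Cauchy–Schwarz.

(iii) Lemma 2 also gives $I_t(a_0)\le-c_\mu\xi/2+2\beta\|a_0\|_t$. This is negative when $\|a_0\|_t^2<1/(M-1)$. We have $\|a_0\|_t^2\le1/N_0$. Since $a_0=-(a_++a_-)/(2\alpha)$, we also have $\|a_0\|_t^2\le1/(\alpha^2\min\{N_+,N_-\})$. ∎

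We record three consequences for the fixed action set $\{a_0,a_+,a_-\}$.

First, in a regular round the target is played only if $N_0\le M-1$. So the condition $N_0\le M$ is preserved automatically.

Second, in a regular round decoy $j$ is played only if
$$\bar v_j+2\beta/\sqrt{N_j}\ge\bar v_{-j}.\tag{8}$$

Third, suppose that the parameter equals $\theta^\circ$ in the first $n$ rounds, with $n\le\tau$ in the case of a window. These rounds are regular. By (i) and (ii), decoy $j$ is played only if $N_j\le2(N_{-j}+\kappa)$. By induction, $N_j\le2(N_{-j}+\kappa)+1$ throughout. Hence at round $n+1$,
$$\min\{N_+,N_-\}\ge\frac13\Big(\sum_{s\le n}w_{s,n+1}-4\kappa\Big).\tag{9}$$

### C.4 Changing Action Sets

This construction transposes to drift the idea behind the misspecification example of Lattimore et al. (2020).

Divide time into *turns* of $\lceil\tau\rceil$ rounds, and let $p=\lfloor\tau/3\rfloor$. Each turn has three parts:

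- For $p$ rounds, the action set is $\{a_+\}$ and the parameter is $\theta^+(+,0)$.
- For the next $p$ rounds, the action set is $\{a_-\}$ and the parameter is $\theta^+(-,0)$.
- For the remaining rounds, the action set is $\{a_0,0\}$ and the parameter is unchanged.

As long as $a_0$ has not been played, $N_0=0$ and $\bar v_\pm=0$, so the round is regular. In the third part, $N_\pm\ge0.36\,p\ge\kappa$ for all three mechanisms. Lemma 3(iii) gives $I_t(a_0)<0=I_t(0)$. So the target is never played.

### C.5 A Fixed Action Set With Discount Factors

Let $h=\lceil\tau\rceil$. The parameter is $\theta^\circ$ for the first $h$ rounds. Then come turns of $h$ rounds each, with parameter $\theta^+(i,0)$, where the *good* decoy $i$ alternates from turn to turn. A play of the other decoy is a *bad play*.

Let $B_j$ be the total weight of the past bad plays of decoy $j$, and define
$$X_j=\frac{\Delta B_j}{\beta\sqrt{N_j}},\qquad\text{so that}\qquad\bar v_j=-\frac{\beta X_j}{\sqrt{N_j}} .$$

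**Lemma 4.** *The target is never played during a turn. At the start of each turn, with good decoy $i$,*
$$X_\pm\le1+3\epsilon_0,\qquad N_i\ge\tau/15,\qquad N_{-i}\ge\tau/5 .\tag{10}$$

*Proof.* The most recent $h$ rounds always have total weight $\tau(1-\gamma^h)\ge0.63\tau$. So (9) gives (10) for the first turn, with $X_\pm=0$. Assume (10) at the start of some turn.

*Indices.* Throughout the turn, $\tau/49\le N_\pm\le\tau$. As long as $X_\pm\le2$, we have $|\bar v_\pm|\le14u=14\delta/K$. The round is then regular, and the target is not played. For $K$ large, Lemma 3 gives
$$I_t(a_j)=\mu(\delta)+\frac\beta{\sqrt{N_j}}\,(1-X_j+E_j),\qquad|E_j|\le2\epsilon_0 .$$
So a bad play occurs only if
$$X_{-i}\le1+2\epsilon_0+7\,(X_i-1+2\epsilon_0)_+ .\tag{11}$$

*Dynamics.* A round without a bad play of $j$ multiplies $B_j$ by $\gamma$ and $N_j$ by at least $\gamma$. It therefore multiplies $X_j$ by at most $\sqrt\gamma$. A bad play of $j$ increases $X_j$ by at most
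$$\frac{7\Delta}{\beta\sqrt\tau}\le\frac{28k_\mu K}\tau\le\epsilon_0 .$$
Hence $X_i\le1+3\epsilon_0$ throughout the turn, and by (11), $X_{-i}\le1+38\epsilon_0$ throughout. In particular the condition $X_\pm\le2$ never fails.

*End of the turn.* Half a turn without a bad play of $j$ multiplies $X_j$ by at most $0.8$. So $X_i\le0.9$ during the second half. There are two cases for the other decoy:

- If a bad play occurs in the second half, (11) shows that it leaves $X_{-i}\le1+3\epsilon_0$.
- If none occurs, the turn ends with $X_{-i}\le0.8(1+38\epsilon_0)\le1$.

In both cases the turn ends with $X_\pm\le1+3\epsilon_0$.

At that time $N_{-i}\ge0.36\tau/5\ge\tau/15$. Also $B_{-i}\le2\beta\sqrt\tau/\Delta\le C\tau/K$, so $N_i\ge0.63\tau-B_{-i}\ge\tau/5$. This is (10) with the two decoys exchanged. ∎

### C.6 A Fixed Action Set With a Sliding Window

Let
$$p=\lfloor\tau/10\rfloor,\qquad h=\tau-p,\qquad\ell=\lfloor\epsilon_2\tau\rfloor,\qquad Q=100\Delta\ell,\qquad q=Q/\tau,$$
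$$v=\frac{c_\mu\epsilon_1\delta}{2k_\mu},\qquad L=\lceil4Q/v\rceil .$$
We take $\epsilon_2$ small enough that $\ell+L\le\tau/200$ and $13q\le\epsilon_1\delta$. We then take $K$ large enough that $\kappa\le\ell/16$ and $4\beta/\sqrt\ell<q/2$. By Lemma 3(iii) and (8), every regular round has the following two properties.

- **(W1)** The target is not played if $N_\pm\ge\ell/4$.
- **(W2)** Decoy $j$ is not played if $N_j\ge\ell/4$ and $\bar v_{-j}-\bar v_j\ge q/2$.

**The parameter sequence.** A *prelude* of $\tau+\ell+L$ rounds is followed by turns $1,2,\dots$ of $h$ rounds each. The last $h$ rounds of the prelude count as turn 0. The good decoy is $-$ in even turns and $+$ in odd turns.

Number the rounds of a turn $x=1,\dots,h$. Its *dip* consists of the $\ell$ rounds with $h-p-\ell<x\le h-p$. Writing $i$ for the good decoy, the parameter is as follows.

- In turns $2,3,\dots$, it is $\theta^+(i,-100\Delta)$ during the dip and $\theta^+(i,0)$ otherwise.
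- During the dips of turns 0 and 1, it is $\theta^-(i,-100\Delta)$.
- In rounds $\ell+1,\dots,\ell+L$ of the prelude, which we call the *boost*, it is $\theta^-(-,v)$.
- In all other rounds, it is $\theta^\circ$.

The whole dip of a turn is still in the window at rounds $x\le h-\ell$ of the next turn. It has entirely left the window when the turn after that begins.

**Lemma 5.** *All rounds are regular. In each turn $n\ge1$, the bad decoy is not played at rounds $x\le h-\ell$, and the good decoy is played throughout the dip. The target is played at most $M$ times in turn 1 and never afterwards.*

*Proof.* We argue by induction on the round.

*The prelude.* By (9), $N_\pm\ge\ell/4$ after $\ell$ rounds. This remains true up to round $\tau$, since nothing leaves the window before then.

During the boost, the deviation of decoy $+$ lies in $[-vk_\mu/c_\mu,\,-vc_\mu/k_\mu]$. All deviations so far thus have modulus at most $\epsilon_1\delta/2$. The rounds are regular, and (W1) excludes the target.

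Suppose that decoy $+$ is played $n_+\ge1$ times during the boost. Applying (8) at the last of these plays gives
$$(n_+-1)\,\frac{vc_\mu}{k_\mu\tau}\le\frac{4\beta}{\sqrt\ell}.$$
So $n_+\le1+C\tau/K\le L/2$. The deviations collected by decoy $-$ during the boost therefore sum to at least $2Q$.

The dip of turn 0 ends before round $\tau$ and subtracts at most $Q$ from this sum. Hence in rounds $\ell+L+1,\dots,\tau$ we have $\bar v_-\ge q$ and $\bar v_+\le0$. By (W1) and (W2), decoy $-$ is played in all these rounds, including the dip.

In the last $\ell+L$ rounds of the prelude we do not control the plays, but the parameter is $\theta^\circ$.

Condition (R2) holds throughout the prelude. Indeed, decoy $+$ has only deviations of modulus at most $\epsilon_1\delta/2$. For decoy $-$, we have $N_-\ge\tau/2$ from the dip onward, so $|\bar v_-|\le v+2q$. Condition (R3) holds at all times after round $\ell$, since $N_++N_-\ge\ell-M\ge M$.

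*Turn 1.* The boost has now left the window. Throughout the turn, $N_-\ge p-\ell-L\ge\tau/12$. Thus $-12q\le\bar v_-\le0$, and $\bar v_-=-Q/N_-\le-q$ for $x\le h-\ell$.

Before the dip, $\bar v_+=0$. These rounds are regular, and (W2) excludes decoy $-$. The target is played at most $M$ times in the turn, because $N_0\le M$ and the turn is shorter than the window.

From the dip onward, we therefore have $N_+\ge h-p-\ell-M\ge3\tau/4$ and $N_-\le\tau/4$. Hence $-2q\le\bar v_+\le0$, and $\bar v_-\le-4q$ for $x\le h-\ell$. The rounds are regular, and (W1) and (W2) give the claim.

*Turn $n\ge2$.* Let $i$ be the good decoy and $j=-i$. At round $x$ the window contains

- the first $x-1$ rounds of turn $n$,
- at least the last $p$ rounds of turn $n-1$, and
- the last $(p-x+1)_+$ rounds of turn $n-2$, all of them after its dip.

In each of these three pieces, that turn's good decoy was played in all but at most $\tau/100$ rounds. Therefore
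$$N_i\ge\max\{x-1,p\}-\tau/100\ge\tau/12,\qquad N_j\ge p-\tau/100\ge\tau/12 .$$

All deviations in the window are non-positive. For each decoy they come from at most one dip and at most $2\ell$ bad plays. So
$$|\bar v_\pm|\le12(Q+2\ell\Delta)/\tau\le13q .$$
The round is regular, and (W1) excludes the target.

Now let $x\le h-\ell$. The deviations of decoy $j$ sum to at most $-Q$. Those of decoy $i$ sum to at least $-\ell\Delta$ before the dip, and to at least $-Q-\ell\Delta$ from the dip onward. So:

- Before the dip, $\bar v_i\ge-0.12q$ and $\bar v_j\le-q$.
- From the dip onward, $N_i\ge3\tau/4$ and $N_j\le\tau/4$, which gives $\bar v_i\ge-2q$ and $\bar v_j\le-4q$.

In both cases (W2) excludes decoy $j$. ∎

### C.7 Proof of Theorem 2(a), (b) and Corollary 2

The constructions of Sections C.4–C.6 share the following features.

- After an initial segment of at most $3\tau$ rounds, each turn lasts $\Theta(\tau)$ rounds and costs $\Omega(\tau)$ in regret.
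- Each turn contains at most three changes of the second coordinate, each of size $O(\delta)$.
- The first coordinate changes at most once, by $2\xi\le1/2$.

So $n$ turns use a path length of at most $1/2+C\delta(n+2)$. Recall that $P\ge1$, that $\delta$ is small and that $\tau\le T/10$. We can therefore run $n=\Omega(\min\{T/\tau,P/\delta\})$ turns and then freeze the parameter. Since $\delta=K\beta/\sqrt\tau$,
$$R_T=\Omega\big(\min\{T,\ P\tau^{3/2}/\beta\}\big).$$
Taking the worse of this instance and that of Section C.1 proves (a) and (b).

For Corollary 2, take noiseless rewards. If $\beta\ge c_\mu\sqrt\lambda/4$, then Theorem 2 applies and $\beta\ge c_\mu/4$. The claim follows from the weighted AM–GM inequalities
$$\frac{\beta T}{\sqrt\tau}+\frac{P\tau^{3/2}}\beta\ge\beta^{1/2}P^{1/4}T^{3/4},\qquad\frac{\beta T}{\sqrt\tau}+\Gamma\tau\ge\beta^{2/3}\Gamma^{1/3}T^{2/3}.$$

If $\beta<c_\mu\sqrt\lambda/4$, take the action set $\{e_1,e_2/2\}$ and the constant parameter $(1/4,3/4)$. The action $e_2/2$ is optimal. As long as it has not been played, its index is $\beta/(2\sqrt\lambda)$.

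Let $N$ be the total weight of the plays of $e_1$, and put $y=\sqrt{\lambda/(N+\lambda)}\le1$. The estimator is $ze_1$, where $z\in[0,1/4]$ satisfies
$$N\big(\mu(1/4)-\mu(z)\big)=c_\mu\lambda z\le\lambda\mu(z).$$
Hence $\mu(z)\ge(1-y^2)c_\mu/4$, and
$$I_t(e_1)\ge(1-y^2+y)\,\beta/\sqrt\lambda\ge\beta/\sqrt\lambda .$$
The optimal action is never played, so the regret is linear in $T$. ∎
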